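# Mirror Descent Learning in Continuous Games: A Proof without Martingales

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Mertikopoulos, Moustakas, Bambos and Glynn showed that if the players of a variationally stable game run online mirror descent (OMD) with noisy gradients, the last iterate converges almost surely to the set of Nash equilibria. We give a short, self-contained proof of this theorem. The standard regret bound shows that, outside any neighborhood of the equilibria, the step sizes have a finite sum and the iterates travel a finite distance. Convergence then follows from the triangle inequality. The proof uses no martingale theorem and no continuous-time approximation. It also removes two hypotheses of the original result: Lipschitz continuity of the gradients and the regularity condition on the choice map.**

## I. Introduction

Online mirror descent (OMD), also called dual averaging, is a basic method for making repeated decisions in an unknown environment [1, 2]. An agent keeps a weighted sum of the payoff gradients it has observed and plays the action that best aligns with this sum, subject to a strongly convex penalty. When several agents do so at once, each shapes the payoffs of the others. The natural question is then whether *the actions actually played*, rather than their time averages, approach a Nash equilibrium.

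Zhou et al. [3] answered this question for *variationally stable* games. Their most general result [3, Theorem 5] states that, with unbiased gradient estimates of bounded mean square, the joint action converges almost surely to the set of Nash equilibria. It assumes that the gradients are Lipschitz. It also assumes that the choice map is *Fenchel coupling conforming*, a condition known elsewhere as reciprocity, under which convergence of the actions forces a certain Lyapunov function to vanish. Our purpose is to prove this theorem by a more elementary argument.

### Our Contributions

First, we give a complete proof in three steps. Let $g\ge 0$ be the gap in the variational stability inequality, $\alpha^t$ the step size and $\mathbf X^t$ the joint action.

1) The regret bound gives $\sum_t \alpha^t\,\mathbf E[g(\mathbf X^t)]<\infty$.
2) Given $\mathbf X^t$, the next step has mean length $O(\alpha^t)$. Hence $\sum_t g(\mathbf X^t)\,(\alpha^t+\|\mathbf X^{t+1}-\mathbf X^t\|)<\infty$ almost surely.
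3) Every sequence with this property converges to the zero set of $g$.

The only probabilistic tools are conditional expectation and the fact that a nonnegative series with finite mean is almost surely finite.

Second, the proof gives a stronger theorem. The gradients need only be continuous, the choice map need not be conforming, and the noise need only be controlled conditionally on the current action. The conforming condition is a real restriction, since it fails for Euclidean projection onto a disk (Remark 1). Single and multiple equilibria are treated together, and Theorems 2–5 of [3] are all special cases of Theorem 2 below.

### Related work

The proof sketched in [3] establishes recurrence by martingale limit theorems. It then compares the iterates with an ordinary differential equation through asymptotic pseudotrajectories [4]. This program is carried out in full in [5, Theorem 4.7].

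The simplest earlier route known to us follows the almost-supermartingale method of Robbins and Siegmund [6]. It is used for proximal mirror descent in [7, 8], for a variant of follow-the-regularized-leader in [9], and for a class of algorithms containing the present one in [10]. Starting from a one-step inequality for a Lyapunov function, one (a) finds a subsequence approaching the equilibria, (b) shows that the Lyapunov function converges, using a martingale convergence theorem, (c) identifies its limit as zero, using reciprocity or a bound that implies it, and (d) transfers this convergence back to the actions. Multiple equilibria require a further device, such as a setwise Lyapunov function or a null set common to all equilibria. We keep the one-step inequality and its consequence, Step 1, both of which are standard [1, 2, 9]. Steps 2 and 3 replace everything else.

Step 3 is a form of a classical deterministic idea, found in Barbalat's lemma and in the analysis of subgradient and trust-region methods [11], [12, Theorem 6.4.6]. Stochastic versions are used to show that gradients vanish in nonconvex optimization [13–15], with martingale arguments controlling the noise during excursions. In particular, the general theorem of Li and Milzarek [15] could also be applied after Step 1, but its proof needs martingale convergence and a crossing argument. Step 2 avoids this by bounding the length of the noisy path itself. Its closest antecedent is the bound in [5] on the expected running length before the first visit to a neighborhood of equilibrium. Our observation is that such a bound holds for all excursions together, and that it already implies the theorem.

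## II. Continuous Games and Mirror Descent

This section fixes the model, which is that of [3]. Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{dist}$ is the associated point-to-set distance. All norms in finite dimension are equivalent, so this choice loses no generality.

### A. Continuous Games

**Definition 1.** A *continuous game* consists of players $i=1,\dots,N$, nonempty compact convex action sets $\mathcal X_i\subset\mathbf R^{m_i}$, and utilities $u_i:\mathcal X\to\mathbf R$ on $\mathcal X=\prod_i\mathcal X_i\subset\mathbf R^m$. Each $u_i$ is differentiable in $x_i$, and $v_i(\mathbf x)=\nabla_{x_i}u_i(\mathbf x)$ is continuous on $\mathcal X$. We write $\mathbf v=(v_1,\dots,v_N)$. A point $\mathbf x^*\in\mathcal X$ is a *Nash equilibrium* if $u_i(x_i,\mathbf x^*_{-i})\le u_i(\mathbf x^*)$ for all $i$ and all $x_i\in\mathcal X_i$.

The games of [3] also have $u_i$ concave in $x_i$. As noted there, convergence does not depend on this.

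### B. Online Mirror Descent

Each player has a *regularizer* $h_i:\mathcal X_i\to\mathbf R$, that is, a continuous function that is strongly convex with respect to some norm. Then $h(\mathbf x)=\sum_i h_i(x_i)$ is $K$-strongly convex with respect to $\|\cdot\|$ for some $K>0$. In particular,

$$h(\mathbf x)+h(\mathbf x')-2h\Big(\frac{\mathbf x+\mathbf x'}2\Big)\ \ge\ \frac K4\|\mathbf x'-\mathbf x\|^2,\qquad \forall\,\mathbf x,\mathbf x'\in\mathcal X. \tag{1}$$

The *choice map* is

$$C(\mathbf y)=\arg\max_{\mathbf x\in\mathcal X}\{\langle\mathbf y,\mathbf x\rangle-h(\mathbf x)\},\qquad\mathbf y\in\mathbf R^m.$$

The maximizer exists by compactness and is unique by (1). The maximization separates across players, so OMD with perfect information can be written jointly as

$$\mathbf x^t=C(\mathbf y^t),\qquad \mathbf y^{t+1}=\mathbf y^t+\alpha^t\mathbf v(\mathbf x^t),\qquad t=0,1,\dots, \tag{2}$$

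where $\mathbf y^0$ is arbitrary. The step sizes are always positive, deterministic numbers with

$$\sum_{t=0}^\infty\alpha^t=\infty,\qquad\sum_{t=0}^\infty(\alpha^t)^2<\infty. \tag{3}$$

## III. Variational Stability and the Gap Function

**Definition 2** ([3]). A nonempty set $\mathcal X^*\subset\mathcal X$ is *variationally stable* if, for all $\mathbf x^*\in\mathcal X^*$ and $\mathbf x\in\mathcal X$, we have $\langle\mathbf v(\mathbf x),\mathbf x-\mathbf x^*\rangle\le0$, with equality if and only if $\mathbf x\in\mathcal X^*$.

Given such a set, we fix one point $\mathbf x^*\in\mathcal X^*$ and define the *gap function*

$$g(\mathbf x)=\langle\mathbf v(\mathbf x),\mathbf x^*-\mathbf x\rangle. \tag{4}$$

It is continuous and nonnegative on $\mathcal X$, and its zero set is $\mathcal X^*$.

The following known fact serves only to identify the limit set. For completeness we include its proof, following [5, Proposition 2.7].

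**Lemma 1.** *A variationally stable set is the set of all Nash equilibria of the game.*

*Proof:* If $\mathbf x$ is a Nash equilibrium, first-order optimality gives $\langle v_i(\mathbf x),x_i^*-x_i\rangle\le0$ for each $i$. Thus $g(\mathbf x)\le0$, and $\mathbf x\in\mathcal X^*$.

Conversely, let $\mathbf p\in\mathcal X^*$ and $x_i\in\mathcal X_i$, and put $\mathbf p(\tau)=(p_i+\tau(x_i-p_i),\mathbf p_{-i})$. For $0<\tau\le1$,

$$\frac{d}{d\tau}u_i(\mathbf p(\tau))=\frac1\tau\langle\mathbf v(\mathbf p(\tau)),\mathbf p(\tau)-\mathbf p\rangle\le0.$$

Hence $u_i(x_i,\mathbf p_{-i})\le u_i(\mathbf p)$. ■

## IV. Convergence of OMD under Perfect Information

We now prove two deterministic lemmas, on which both convergence theorems rest.

### A. Fenchel Coupling

**Definition 3.** The *Fenchel coupling* of $\mathbf p\in\mathcal X$ and $\mathbf y\in\mathbf R^m$ is

$$F(\mathbf p,\mathbf y)=\max_{\mathbf x\in\mathcal X}\{h(\mathbf p)-h(\mathbf x)+\langle\mathbf y,\mathbf x-\mathbf p\rangle\}.$$

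The maximum is attained at $\mathbf x=C(\mathbf y)$, and taking $\mathbf x=\mathbf p$ shows that $F\ge0$. The next two estimates are standard. We give up a factor of two in the constant to obtain them directly from (1).

**Lemma 2.** *Let $L=2/K$. For all $\mathbf p\in\mathcal X$ and $\mathbf y,\mathbf y'\in\mathbf R^m$, with $\mathbf x=C(\mathbf y)$ and $\mathbf x'=C(\mathbf y')$,*

$$\|\mathbf x'-\mathbf x\|\le L\|\mathbf y'-\mathbf y\|, \tag{5}$$

$$F(\mathbf p,\mathbf y')\le F(\mathbf p,\mathbf y)+\langle\mathbf y'-\mathbf y,\mathbf x-\mathbf p\rangle+L\|\mathbf y'-\mathbf y\|^2. \tag{6}$$

*Proof:* Comparing each maximizer with the midpoint $\mathbf z=(\mathbf x+\mathbf x')/2$ gives

$$h(\mathbf x)-h(\mathbf z)\le\tfrac12\langle\mathbf y,\mathbf x-\mathbf x'\rangle,\qquad h(\mathbf x')-h(\mathbf z)\le\tfrac12\langle\mathbf y',\mathbf x'-\mathbf x\rangle.$$

Adding these and using (1), we get $\frac K4\|\mathbf x'-\mathbf x\|^2\le\frac12\langle\mathbf y'-\mathbf y,\mathbf x'-\mathbf x\rangle$. The Cauchy–Schwarz inequality yields (5). Next,

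$$F(\mathbf p,\mathbf y')=h(\mathbf p)-h(\mathbf x')+\langle\mathbf y',\mathbf x'-\mathbf p\rangle\le F(\mathbf p,\mathbf y)+\langle\mathbf y'-\mathbf y,\mathbf x'-\mathbf p\rangle.$$

By (5), replacing $\mathbf x'$ with $\mathbf x$ in the last term costs at most $L\|\mathbf y'-\mathbf y\|^2$. This proves (6). ■

### B. Convergence Analysis

The following criterion applies to any sequence of joint actions, however it is generated.

**Lemma 3.** *Let $\mathcal X^*$ be variationally stable, with gap function $g$. If a sequence $(\mathbf x^t)$ in $\mathcal X$, with step lengths $\ell^t=\|\mathbf x^{t+1}-\mathbf x^t\|$, satisfies*

$$\sum_{t=0}^\infty g(\mathbf x^t)\,(\alpha^t+\ell^t)<\infty, \tag{7}$$

*then $\operatorname{dist}(\mathbf x^t,\mathcal X^*)\to0$.*

*Proof:* Fix $\epsilon>0$ and let $T=\{t:\operatorname{dist}(\mathbf x^t,\mathcal X^*)\ge\epsilon\}$. On the compact set $\{\mathbf x\in\mathcal X:\operatorname{dist}(\mathbf x,\mathcal X^*)\ge\epsilon\}$, the function $g$ is continuous and positive, hence bounded away from zero. So (7) gives

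$$\sum_{k\in T}\alpha^k<\infty\qquad\text{and}\qquad\sum_{k\in T}\ell^k<\infty.$$

Since $\sum_k\alpha^k=\infty$, infinitely many indices lie outside $T$. Given $t$, let $s$ be the first such index with $s\ge t$. Every $k$ with $t\le k<s$ lies in $T$, so

$$\operatorname{dist}(\mathbf x^t,\mathcal X^*)\le\operatorname{dist}(\mathbf x^s,\mathcal X^*)+\sum_{t\le k<s}\ell^k\le\epsilon+\sum_{k\in T,\ k\ge t}\ell^k.$$

The last sum is the tail of a convergent series. Thus $\limsup_t\operatorname{dist}(\mathbf x^t,\mathcal X^*)\le\epsilon$, and $\epsilon$ was arbitrary. ■

The case of exact gradients is now immediate. It is not needed for Section V, but it shows the pattern of the proof.

**Theorem 1.** *Let a continuous game have a variationally stable set $\mathcal X^*$, and let the step sizes satisfy (3). Then, for every $\mathbf y^0$, the iterates (2) satisfy $\operatorname{dist}(\mathbf x^t,\mathcal X^*)\to0$.*

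*Proof:* Let $\sigma=\max_{\mathcal X}\|\mathbf v\|$. By (6),

$$F(\mathbf x^*,\mathbf y^{t+1})\le F(\mathbf x^*,\mathbf y^t)-\alpha^tg(\mathbf x^t)+L\sigma^2(\alpha^t)^2. \tag{8}$$

Summing and using $F\ge0$ gives $\sum_t\alpha^tg(\mathbf x^t)<\infty$. By (5), $\ell^t\le L\sigma\alpha^t$, so Lemma 3 applies. ■

*Remark 1.* In [3], the choice map is called Fenchel coupling conforming if $C(\mathbf y^n)\to\mathbf p$ implies $F(\mathbf p,\mathbf y^n)\to0$. This can fail in very simple cases. Let $\mathcal X$ be the closed unit disk and $h=\frac12\|\cdot\|^2$, so that $C$ is Euclidean projection. For $\mathbf y^n=n^2(\cos\frac1n,\sin\frac1n)$ we have $C(\mathbf y^n)\to\mathbf p=(1,0)$, whereas

$$F(\mathbf p,\mathbf y^n)=n^2\big(1-\cos\tfrac1n\big)\to\tfrac12.$$

Theorems 1 and 2 cover this case.

*Remark 2.* For a conforming choice map, [3, Remark 7] adds without proof that the iterates (2) converge to a single equilibrium. The usual quasi-Fejér argument recovers this. By Theorem 1, any cluster point of $(\mathbf x^t)$ lies in the closed set $\mathcal X^*$, so we may take it as $\mathbf x^*$. Then $F(\mathbf x^*,\mathbf y^t)\to0$ along a subsequence, and hence along the whole sequence by (8) and (3). Testing the maximum in Definition 3 at $(\mathbf x^t+\mathbf x^*)/2$ and using (1) gives $F(\mathbf x^*,\mathbf y^t)\ge\frac12F(\mathbf x^*,\mathbf y^t)+\frac K8\|\mathbf x^t-\mathbf x^*\|^2$. Therefore $\mathbf x^t\to\mathbf x^*$.

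## V. Convergence of OMD under Noisy Feedback

Suppose now that at time $t$ the players observe only a random estimate $\hat{\mathbf v}^t$ of the joint gradient. Starting from an arbitrary fixed $\mathbf Y^0$, the iterates become the random variables

$$\mathbf X^t=C(\mathbf Y^t),\qquad\mathbf Y^{t+1}=\mathbf Y^t+\alpha^t\hat{\mathbf v}^t,\qquad t=0,1,\dots \tag{9}$$

**Assumption 1.** There is a constant $\sigma\ge0$ such that, for every $t$, almost surely,

$$\mathbf E[\hat{\mathbf v}^t\mid\mathbf X^t]=\mathbf v(\mathbf X^t),\qquad\mathbf E[\|\hat{\mathbf v}^t\|^2\mid\mathbf X^t]\le\sigma^2.$$

In [3, Assumption 1], these conditions are imposed given the whole history of play, with a mean-square bound $V$ for each player. By the tower property, that assumption implies ours with $\sigma^2=NV$.

**Theorem 2.** *Let a continuous game have a variationally stable set $\mathcal X^*$, which is then its set of Nash equilibria. Suppose that:*

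1) *Assumption 1 holds;*
2) *the step sizes satisfy (3).*

*Then, for any regularizers and any $\mathbf Y^0$, the iterates (9) satisfy*

$$\lim_{t\to\infty}\operatorname{dist}(\mathbf X^t,\mathcal X^*)=0\quad\text{almost surely.}$$

*In particular, if $\mathcal X^*=\{\mathbf x^*\}$, then $\mathbf X^t\to\mathbf x^*$ almost surely.*

*Proof:* 1) Summing (6) along the iterates, with $\mathbf p=\mathbf x^*$, gives for every $n$

$$0\le F(\mathbf x^*,\mathbf Y^n)\le F(\mathbf x^*,\mathbf Y^0)+\sum_{t<n}\alpha^t\langle\hat{\mathbf v}^t,\mathbf X^t-\mathbf x^*\rangle+L\sum_{t<n}(\alpha^t)^2\|\hat{\mathbf v}^t\|^2.$$

Each term on the right is integrable, because $\mathcal X$ is bounded and $\mathbf E\|\hat{\mathbf v}^t\|^2\le\sigma^2$. Conditioning on $\mathbf X^t$ shows that $\mathbf E\langle\hat{\mathbf v}^t,\mathbf X^t-\mathbf x^*\rangle=-\mathbf E[g(\mathbf X^t)]$. Taking expectations and letting $n\to\infty$, we obtain

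$$\sum_{t=0}^\infty\alpha^t\,\mathbf E[g(\mathbf X^t)]\le F(\mathbf x^*,\mathbf Y^0)+L\sigma^2\sum_{t=0}^\infty(\alpha^t)^2<\infty. \tag{10}$$

2) Let $\ell^t=\|\mathbf X^{t+1}-\mathbf X^t\|$. By (5), $\ell^t\le L\alpha^t\|\hat{\mathbf v}^t\|$, so Jensen's inequality gives $\mathbf E[\ell^t\mid\mathbf X^t]\le L\sigma\alpha^t$. Since $g(\mathbf X^t)$ is a nonnegative function of $\mathbf X^t$, monotone convergence and (10) yield

$$\mathbf E\Big[\sum_{t=0}^\infty g(\mathbf X^t)\,(\alpha^t+\ell^t)\Big]\le(1+L\sigma)\sum_{t=0}^\infty\alpha^t\,\mathbf E[g(\mathbf X^t)]<\infty.$$

3) Hence almost every sample path satisfies (7), and Lemma 3 completes the proof. ■

*Remark 3.* Theorem 2 contains Theorems 4 and 5 of [3]. Taking $\hat{\mathbf v}^t=\mathbf v(\mathbf X^t)$ gives Theorems 2 and 3 of that paper. The proof uses neither Lipschitz continuity of $\mathbf v$, nor the conforming condition, nor monotonicity of the step sizes. It also uses the stability inequality for just one point $\mathbf x^*$, which is why multiple equilibria need no separate treatment.

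## VI. Conclusion and Future Work

We derived the almost sure last-iterate convergence of OMD in variationally stable games from the regret bound and a bound on the distance traveled away from equilibrium. The Fenchel coupling enters only as a nonnegative quantity in a telescoping sum. Its limit never has to be shown to exist or be identified, so martingale convergence and the conforming condition both become unnecessary. We leave open whether, when there are multiple equilibria, the iterates must converge to a single one even if the choice map is not conforming.
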